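# How Often to Restart: Sharp Thresholds for Constraint Identification and Statistical Efficiency in Restarted Dual Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarted dual averaging is the mechanism behind the federated framework FedDA: clients accumulate gradients in a dual state, and the server averages these states, projects, and resets them. Resetting at every step gives projected SGD, which is statistically efficient but does not identify the active constraints. Never resetting gives dual averaging, which identifies them but loses efficiency on curved constraints. We determine which restart schedules have both properties. With $K$ clients, identification has a sharp threshold at $(\log\tau)/(K\Lambda)$ local steps in round $\tau$, where $\Lambda$ is an explicit Cramér rate. With homogeneous clients and a curved constraint, efficiency holds if and only if the product of step size and round length tends to zero, apart from a vanishing fraction of the steps. When this product diverges, we compute the limiting covariance exactly. The asymptotic excess risk is then less than twice the optimum, and the factor two is sharp.

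## 1 Introduction

In federated learning, clients run many local steps between rounds of communication. When the model is constrained, the server can average either their parameters (primal states) or their accumulated gradients (dual states). The FedDA framework of Li, Huang and Huang [1] averages dual states and restarts them in every round. Its analysis treats the round length as a way to save communication. We ask what the round length does to the statistical quality of the output.

Two properties are desirable. The first is **identification**: after finitely many rounds, the iterates have exactly the active constraints of the solution. The second is **efficiency**: the averaged iterate has the same limiting distribution as the empirical risk minimizer on all the data. Identification also affects the objective value, which grows linearly with the distance from the active constraints and only quadratically along them.

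Each of the two classical methods has one of these properties. Dual averaging identifies the constraints [2, 3], but Duchi and Ruan [3] showed that it can be inefficient when they are nonlinear. Projected SGD is efficient, as proved by Davis, Drusvyatskiy and Jiang [4], but noise keeps pushing it off the constraints. Restarted dual averaging interpolates between the two. To our knowledge, the schedules in between have not been classified.

**Table 1.** Methods for constrained stochastic optimization. Here $\eta_\tau$ is the step size and $I_\tau$ is the length of round $\tau$. The last row is for homogeneous clients.

| Method | Identifies | Efficient on curved constraints | Local steps |
|---|---|---|---|
| Projected SGD [4] | no | yes | no |
| Dual averaging [3] | yes | no | no |
| Dual averaging plus a separate Riemannian SGD [3] | yes | yes | no |
| **Restarted dual averaging (this paper)** | threshold $KI_\tau\Lambda=\log\tau$ | iff $\eta_\tau I_\tau\to0$ in density | yes |

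Our **contributions** are as follows.

(i) We find the identification threshold, including its constant. Dual averaging shortens the required rounds by a factor $K$. Primal averaging has no such speedup, and with heterogeneous clients it can fail for every schedule we consider (Theorem 1).

(ii) We give a necessary and sufficient condition for efficiency, with matching upper and lower bounds on the excess covariance. The round lengths may be irregular (Theorem 2).

(iii) We compute the exact cost of restarting too rarely (Theorem 3). Between the two thresholds, a single run has both properties. For $T$ steps per client and any $\varepsilon>0$, it needs only $O(T^{\varepsilon})$ rounds with homogeneous clients and $O(T^{1/2+\varepsilon})$ with heterogeneous ones (Corollary 1).

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $\|v\|_P^2=v^\top Pv$, and $\mathrm{Id}$ is the identity matrix. $\Pi$ is the projection onto $\mathcal X$, and $N_{\mathcal X}(x)$ is the normal cone. We write $\operatorname{avg}_k$ for $\frac1K\sum_{k=1}^K$. Constants $c,C>0$ may depend on the problem, on $K$ and on the schedule, but not on the round or the horizon.

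## 2 Related Works

**Dual Averaging in Federated Learning.** Dual averaging is due to Nesterov [5], and its regularized stochastic form to Xiao [6]. Yuan, Zaheer and Reddi [7] brought it to federated learning after observing that primal averaging destroys sparsity. Multi-stage versions achieve good rates for sparse recovery [8, 9], and FedDA [1] has nonconvex stationarity guarantees. These results bound the error up to constants, so they do not decide efficiency. Li et al. [10] proved limit theorems for Local SGD without constraints.

**Identification and Efficiency in Non-distributed Learning.** Polyak and Juditsky [11] proved the efficiency of averaged SGD without constraints. With constraints, the benchmark is the limit law of empirical risk minimization [12], which is locally asymptotically minimax [3, 4]. Identification is known for dual averaging [2, 3] and for a normal map method [13].

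The closest works are [3] and [4]. The first obtains both properties by running two coupled algorithms, one of which moves on an estimated constraint manifold. The second covers the case $K=I_\tau=1$ of Theorem 2, under weaker assumptions on the problem. Our proofs borrow the dual potential from [5], the backward weights from [11], and the idea of following the iterates along the active manifold from [4].

## 3 Preliminaries

We consider the problem

$$
\min_{x\in\mathcal X}\ f(x)=\operatorname{avg}_k f^{(k)}(x),\qquad f^{(k)}(x)=\mathbb E f^{(k)}(x;\xi^{(k)}),\qquad \mathcal X=\{x\in\mathbb R^d: c_l(x)\le0,\ 1\le l\le m\}.
$$

Let $x^*$ be the solution and $g^*=\nabla f(x^*)$. Put $\mathcal A(x)=\{l:c_l(x)=0\}$ and $\mathcal A=\mathcal A(x^*)$. Let $J$ have columns $\nabla c_l(x^*)$, $l\in\mathcal A$, and let $J^+=(J^\top J)^{-1}J^\top$. The multipliers $\lambda$ satisfy $g^*=-J\lambda$.

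Let the columns of $U$ be an orthonormal basis of the tangent space $\ker J^\top$, and define

$$
A=U^\top\nabla^2f(x^*)U,\qquad B=\sum_{l\in\mathcal A}\lambda_lU^\top\nabla^2c_l(x^*)U,\qquad M=A+B,
$$

$$
\Sigma=\operatorname{avg}_k\operatorname{Cov}\big(U^\top\nabla f^{(k)}(x^*;\xi^{(k)})\big),\qquad V^*=M^{-1}\Sigma M^{-1}.
$$

The matrix $B$ measures the curvature of the active constraints and vanishes for polytopes. An estimator $\hat x$ using $T$ samples per client is called **efficient** if

$$
\sqrt{KT}\,(\hat x-x^*)\Rightarrow N(0,UV^*U^\top).
$$

## 4 Restarted Dual Averaging with a General Schedule

Fix round lengths $I_\tau\ge1$ and constants $\kappa>0$ and $\beta\in(1/2,1)$. Set $T_0=0$ and

$$
T_\tau=I_1+\dots+I_\tau,\qquad \eta_\tau=\kappa T_\tau^{-\beta},\qquad s_\tau=\eta_\tau I_\tau,\qquad \bar s_\tau=\min\{s_\tau,1\}.
$$

> **Algorithm 1.** Choose $x_0\in\mathcal X$. In round $\tau=1,2,\dots$:
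>
> 1. Each client $k$ restarts with $z^{(k)}_{\tau,0}=0$ and $x^{(k)}_{\tau,0}=x_{\tau-1}$.
> 2. For $0\le i<I_\tau$, it draws a fresh sample and computes
> $$z^{(k)}_{\tau,i+1}=z^{(k)}_{\tau,i}-\eta_\tau\nabla f^{(k)}(x^{(k)}_{\tau,i};\xi^{(k)}_{\tau,i}),\qquad x^{(k)}_{\tau,i+1}=\Pi(x_{\tau-1}+z^{(k)}_{\tau,i+1}).$$
> 3. The server sets $x_\tau=\Pi(x_{\tau-1}+\operatorname{avg}_kz^{(k)}_{\tau,I_\tau})$.
>
> After $E$ rounds, with $T=T_E$, the averaged iterate is $\bar x_E=\frac1T\sum_{\tau\le E}\sum_{i<I_\tau}\operatorname{avg}_kx^{(k)}_{\tau,i}$.

**Remark 1.** This is FedDA with full participation, plain stochastic gradients and a fixed adaptive matrix $H$. We take $H=\mathrm{Id}$, since the change of variables $x\mapsto H^{1/2}x$ covers every fixed $H\succ0$. Two conventions differ from [1]: round lengths may vary, and the first gradient of a round is drawn afresh instead of being carried over.

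**Remark 2.** The source of inefficiency can be described informally. During a round, the dual point moves away from $\mathcal X$ at constant speed, and projection from far away onto a curved set damps tangential motion. The $i$th local step therefore acts with the matrix step size $\eta_\tau(\mathrm{Id}+i\eta_\tau B)^{-1}$, which every restart resets. Iterate averaging compensates for slow changes of step size, but not for this sawtooth. Lemma 5 makes the description rigorous.

## 5 Theoretical Analysis

### 5.1 Assumptions

The following assumptions hold throughout.

**Assumption 1 (Smoothness and Convexity).** The set $\mathcal X$ is compact. The functions $c_l$ are convex and $C^3$, and $f$ is strongly convex and $C^3$.

**Assumption 2 (Nondegeneracy).** We have $1\le|\mathcal A|<d$, the columns of $J$ are linearly independent, and $\lambda_l>0$ for $l\in\mathcal A$.

This is the usual nondegeneracy condition in the study of identification [3].

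**Assumption 3 (Stochastic Gradients).** All samples are independent, and those of each client are identically distributed. On $\mathcal X$, the stochastic gradients are unbiased, bounded in norm by $G$, and $L$-Lipschitz in $x$. Moreover $\Sigma\succ0$.

**Assumption 4 (Schedule).** One of the following holds.

- (a) *Homogeneous clients:* $f^{(k)}=f$ for all $k$, $I_\tau=o(T_\tau)$, and $s_\tau^2=o(T_\tau^{\beta-1/2})$.
- (b) *Heterogeneous clients:* $I_\tau=o(T_\tau^{\beta-1/2})$.

The last condition in (a) is automatic if $s_\tau$ is bounded or if $\beta\ge5/6$. For $\beta\ge 5/6$, case (a) therefore covers every schedule in which a single round is a vanishing fraction of the elapsed time.

### 5.2 Identification Property

Define the sample multipliers $Y^{(k)}=-J^+\nabla f^{(k)}(x^*;\xi^{(k)})$, so that $\operatorname{avg}_k\mathbb EY^{(k)}=\lambda$. Let

$$
\Lambda=\min_{l\in\mathcal A}\ \sup_{\theta\ge0}\ \Big\{-\operatorname{avg}_k\log\mathbb E\,e^{-\theta Y_l^{(k)}}\Big\}.
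$$

For identically distributed clients, $\Lambda$ does not depend on $K$. We say that a run **identifies** if $\mathcal A(x_\tau)=\mathcal A$ for all large $\tau$.

**Theorem 1.** *Suppose that $\mathbb P(\sum_kY_l^{(k)}<0)>0$ for every $l\in\mathcal A$, so that $0<\Lambda<\infty$.*

1. *If $\sum_\tau e^{-\gamma KI_\tau}<\infty$ for some $\gamma<\Lambda$, Algorithm 1 identifies with probability one.*
2. *If $\sum_\tau e^{-\gamma KI_\tau}=\infty$ for some $\gamma>\Lambda$, it identifies with probability zero.*
3. *Suppose that the server instead averages primal states, $x_\tau=\operatorname{avg}_kx^{(k)}_{\tau,I_\tau}$. For identically distributed clients, part 2 holds with $K$ replaced by $1$. If $\mathbb EY_l^{(k)}<0$ for some $k$ and $l$, identification has probability zero for every schedule satisfying Assumption 4.*

In particular, for $I_\tau\sim q\log\tau$, Algorithm 1 identifies if $q>1/(K\Lambda)$ and fails if $q<1/(K\Lambda)$.

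### 5.3 Efficiency Property

The loss of efficiency is governed by one number,

$$
\chi_E=\frac1{T_E}\sum_{\tau\le E}I_\tau\min\{\eta_\tau I_\tau,1\}^2 .
$$

**Theorem 2.** *There are random vectors $Z_E$ and deterministic matrices $V_E$ such that, as $E\to\infty$,*

$$
\sqrt{KT_E}\,(\bar x_E-x^*)=UZ_E+o_P(1),\qquad V_E^{-1/2}Z_E\Rightarrow N(0,\mathrm{Id}),
$$

*and, with $F=M^{-1}B^2M^{-1}$,*

$$
c\,\chi_EF-o(1)\,\mathrm{Id}\ \preceq\ V_E-V^*\ \preceq\ C\,\chi_EF+o(1)\,\mathrm{Id}.
$$

*Consequently, $\bar x_E$ is efficient if and only if $B=0$ or $\chi_E\to0$.*

For long rounds the loss has a closed form. Choose a basis $(u_j)$ that is orthonormal for $\|\cdot\|_M$ and satisfies $Bu_j=b_jMu_j$. Then $b_j\in[0,1)$ is the share of the curvature in direction $u_j$ that comes from the constraints.

**Theorem 3.** *If $s_\tau\to\infty$, then $V_E\to V^\infty$, where*

$$
u_j^\top MV^\infty Mu_l=\frac{b_j+b_l}{b_j+b_l-b_jb_l}\;u_j^\top MV^*Mu_l ,
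$$

*with $0/0=1$. In particular, the variance of the $j$th coordinate is inflated by the factor $2/(2-b_j)<2$.*

To combine the two properties, let $\hat x_E$ be a nearest point to $\bar x_E$ in $\{x\in\mathcal X:c_l(x)=0\text{ for }l\in\mathcal A(x_E)\}$.

**Corollary 1.** *Assume the hypotheses of Theorem 1(1). Then $\mathbb P(\mathcal A(\hat x_E)=\mathcal A)\to1$, and*

$$
KT_E\,\big(f(\hat x_E)-f(x^*)\big)=\tfrac12\|Z_E\|_M^2+o_P(1).
$$

*If $\chi_E\to0$, then $\hat x_E$ is efficient, and the limit law of this quantity has mean $\frac12\operatorname{tr}(M^{-1}\Sigma)$. If $s_\tau\to\infty$, its mean is $\sum_ju_j^\top\Sigma u_j/(2-b_j)$, which is less than twice as large.*

The schedule $I_\tau\asymp T_\tau^q$ with $0<q<1$ uses $E\asymp T^{1-q}$ rounds. It has both properties when $q<\beta$ for homogeneous clients, and when $q<\beta-1/2$ for heterogeneous clients. Taking $\beta$ close to $1$ gives the round counts in the introduction.

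**Remark 3.** Assumption 4(b) cannot be relaxed to $I_\tau\asymp T_\tau^{\beta-1/2}$ in Theorem 2. Take $\mathcal X=[0,1]\times[-1,1]$ and $x^*=0$, with one client whose stochastic gradients have first coordinate at most $-1$. Its $i$th local iterate has first coordinate at least $\min\{i\eta_\tau,1\}$. Hence $\bar x_E$ has a normal component of at least $cT^{-1/2}$.

## 6 A Worked Example

Consider mean estimation on the unit ball, with $f(x;\xi)=\frac12\|x-\xi\|^2$ and $c_1(x)=\frac12(\|x\|^2-1)$. Let $\xi$ equal $re_1$ plus independent symmetric $\pm\sigma$ noise in each coordinate, where $0<r-1<\sigma$. Then $x^*=e_1$, $A=\mathrm{Id}$ and $B=(r-1)\mathrm{Id}$. With $p=(r-1)/\sigma$,

$$
\Lambda=\tfrac{1+p}2\log(1+p)+\tfrac{1-p}2\log(1-p),\qquad V^\infty=\frac{2r}{r+1}V^*.
$$

For $r=3$ and $\sigma=4$, the identification threshold is $I_\tau\approx7.6(\log\tau)/K$, and rounds much longer than $1/\eta_\tau$ add 50% to the variance. Letting $r\to\infty$ shows that the factor two cannot be improved.

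## 7 Conclusion

Restarted dual averaging identifies the active constraints when its rounds are longer than $(\log\tau)/(K\Lambda)$. With homogeneous clients and curved constraints, it is efficient exactly when almost all steps lie in rounds much shorter than the inverse step size. The results are asymptotic, with $K$ fixed. They do not cover momentum, a changing adaptive matrix, degenerate constraints, or the boundary case $KI_\tau\Lambda\sim\log\tau$.

## Appendix A: Proof of Theorems

We translate coordinates so that $x^*=0$. Within a fixed round, we often drop the subscript $\tau$.

### A.1 Preliminary Propositions

**Proposition 1.** *Let $Y$ be bounded, with $\mathbb EY>0$ and $\mathbb P(Y<0)>0$. Put $\Lambda_Y=\sup_{\theta\ge0}\{-\log\mathbb Ee^{-\theta Y}\}$, and let $\bar Y_n$ be the mean of $n$ independent copies.*

- *If $\gamma<\Lambda_Y$, there is $\varepsilon>0$ with $\mathbb P(\bar Y_n\le\varepsilon)\le e^{-\gamma n}$ for all $n$.*
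- *If $\gamma>\Lambda_Y$, there are $\varepsilon,c>0$ with $\mathbb P(\bar Y_n\le-\varepsilon)\ge ce^{-\gamma n}$ for all $n$.*

This follows from Chernoff's bound and Cramér's theorem [14, Section 2.2]. The rate function is continuous at $0$, because $0$ is interior to the convex hull of the support.

Next, put $S_\tau=1+\max_{j\le\tau}s_j$. Let $N_\tau=S_\tau$ in case (a) of Assumption 4, and $N_\tau=\max_{j\le\tau}I_j$ in case (b). Define

$$
\delta_\tau=\eta_\tau N_\tau,\qquad \epsilon_\tau=\eta_{\tau-1}/\eta_\tau-1\quad(\tau\ge2).
$$

**Proposition 2.** *We have $\epsilon_\tau=o(s_\tau/S_\tau)=o(\bar s_\tau)$, $\delta_\tau\to0$ and $\sum_\tau s_\tau\delta_\tau<\infty$. Moreover,*

$$
\sum_{\tau\le E}I_\tau\delta_\tau\le CN_ET_E^{1-\beta},\qquad S_EN_ET_E^{1-\beta}=o(\sqrt{T_E}).\tag{1}
$$

*With $\phi^{(k)}=\nabla f^{(k)}-\nabla f$, every local step satisfies*

$$
\eta_\tau+\big\|\operatorname{avg}_k\phi^{(k)}(x^{(k)}_{\tau,i})\big\|+\big|\operatorname{avg}_k\langle\phi^{(k)}(x^{(k)}_{\tau,i}),x^{(k)}_{\tau,i}\rangle\big|\le C\delta_\tau/S_\tau.\tag{2}
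$$

*Proof.* Assumption 4 gives $S_\tau=o(\eta_\tau T_\tau)$ and $S_\tau N_\tau=o(T_\tau^{\beta-1/2})$. Hence $\epsilon_\tau\le I_\tau/T_{\tau-1}=o(s_\tau/S_\tau)$ and $\delta_\tau=o(T_\tau^{-1/2})$. The sums are bounded using $\sum_{\tau\le E}I_\tau T_\tau^{-q}\le\sum_{t=1}^{T_E}t^{-q}$ for $q>0$.

In case (a), $\phi^{(k)}=0$ and $\delta_\tau/S_\tau=\eta_\tau$, which gives (2). In case (b), $S_\tau$ is bounded and $s_\tau\le\delta_\tau$. Both averages in (2) vanish when all arguments equal $x_{\tau-1}$, and both are Lipschitz in these arguments. Since $\|x^{(k)}_{\tau,i}-x_{\tau-1}\|\le Gs_\tau$, (2) follows. ∎

### A.2 Preliminary Lemmas on the Projection

Define

$$
\omega(x)=\langle\nabla f(x),x\rangle,\qquad \Gamma(\nu)=U^\top\sum_{l\in\mathcal A}(J^+\nu)_l\nabla^2c_l(0),\qquad y(x)=U^\top x-\Gamma(x)x.
$$

The map $\Gamma$ is linear and $\Gamma(-g^*)U=B$. We use $y(x)$ as a tangential coordinate. Its quadratic term absorbs errors that would otherwise accumulate over short rounds.

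**Lemma 1.** *For $x\in\mathcal X$ and $\nu\in N_{\mathcal X}(x)$:*

1. *$\|x\|^2+\|J^\top x\|\le C\omega(x)$. Hence $\|\Gamma(x)\|\le C\omega(x)$ and $x=Uy(x)+O(\omega(x))$.*
2. *$0\le\langle\nu,x\rangle\le C\|\nu\|\|x\|^2$.*
3. *$U^\top\nu=\Gamma(\nu)x+O(\|\nu\|\|x\|^2)$.*

*Proof.* By convexity, $\langle\nabla c_l(0),x\rangle\le c_l(x)\le0$ for $l\in\mathcal A$. Thus $\langle g^*,x\rangle=\sum_l\lambda_l|(J^\top x)_l|$. Strong convexity gives $\omega(x)\ge\langle g^*,x\rangle+c\|x\|^2$, which proves part 1.

The lower bound in part 2 holds because $0\in\mathcal X$. The remaining claims are immediate outside any fixed neighborhood of $0$. In a small neighborhood, Assumption 2 gives

$$
\nu=\sum_{l\in\mathcal A}\alpha_l\nabla c_l(x),\qquad \alpha_l\ge0,\qquad \alpha_lc_l(x)=0,\qquad \alpha=J^+\nu+O(\|\nu\|\|x\|).\tag{3}
$$

If $\alpha_l>0$, then $c_l(x)=c_l(0)=0$, so $\langle\nabla c_l(x),x\rangle=O(\|x\|^2)$. This proves part 2. Part 3 follows from (3) and $U^\top\nabla c_l(x)=U^\top\nabla^2c_l(0)x+O(\|x\|^2)$. ∎

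**Lemma 2.** *Let $x'\in\mathcal X$, $s\ge0$ and $\|sg^*+h\|\le Gs$, and put $x=\Pi(x'-sg^*-h)$. Then, uniformly in $s$,*

$$
(\mathrm{Id}+sB)\,y(x)=y(x')-U^\top h+\Gamma(h)x'+O\big(s\,\omega(x)+\|x-x'\|^2+\|h\|\|x-x'\|\big).
$$

*Proof.* The vector $\nu=x'-x-sg^*-h$ lies in $N_{\mathcal X}(x)$, and both $\|\nu\|$ and $\|x-x'\|$ are at most $Gs$. Since $U^\top g^*=0$, Lemma 1 gives

$$
U^\top(x'-x-h)=\Gamma(x'-x)x+sBy(x)-\Gamma(h)x+O(s\,\omega(x)).
$$

Write $\Gamma(x'-x)x=\Gamma(x')x'-\Gamma(x)x+\Gamma(x')(x-x')$. Because $\|\Gamma(x')\|\le C(\omega(x)+\|x-x'\|)$, the last term is $O(s\,\omega(x)+\|x-x'\|^2)$. Finally, $\Gamma(h)x=\Gamma(h)x'+O(\|h\|\|x-x'\|)$. Rearranging proves the claim. ∎

### A.3 Descent in Potential Function

Write $x_\tau=\Pi(x_{\tau-1}-s_\tau g^*-h_\tau)$, where $h_\tau=-\operatorname{avg}_kz^{(k)}_{\tau,I_\tau}-s_\tau g^*$. Split $h_\tau=h'_\tau+h''_\tau$ with

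$$
h''_\tau=\eta_\tau\sum_{i<I_\tau}\operatorname{avg}_k\big(\nabla f^{(k)}(x^{(k)}_{\tau,i})-\nabla f^{(k)}(0)\big).
$$

Then $h'_\tau$ is a sum of martingale differences. Given the earlier rounds, it has mean zero and second moment at most $C\eta_\tau s_\tau$. Put $\omega_{\tau,i}=\operatorname{avg}_k\omega(x^{(k)}_{\tau,i})$.

**Lemma 3.**

1. *$\mathbb E\|x^{(k)}_{\tau,i}\|^2+\mathbb E\|x_\tau\|^2\le C\delta_\tau$. In particular, $\mathbb E\|h''_\tau\|^2\le Cs_\tau^2\delta_\tau$.*
2. *Almost surely, $\max_{k,\,i\le I_\tau}\|x^{(k)}_{\tau,i}\|\to0$. This also holds under primal averaging.*
3. *$\displaystyle\sum_{\tau\le E}\mathbb E\Big[\sum_{i<I_\tau}\omega_{\tau,i}+I_\tau\omega(x_\tau)+\eta_\tau^{-1}\|x_\tau-x_{\tau-1}\|^2\Big]\le CN_ET_E^{1-\beta}$.*

*Proof.* The function $\Psi(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\frac12\|x\|^2\}$ is convex, and its gradient $\Pi$ is 1-Lipschitz. For $x=\Pi(\theta)$ it equals $\frac12\|x\|^2+\langle\theta-x,x\rangle$. If $\operatorname{dist}(\theta,\mathcal X)\le Gs_\tau$, Lemma 1 therefore gives

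$$
\tfrac12\|x\|^2\le\Psi(\theta)\le CS_\tau\,\omega(x).\tag{4}
$$

Let $\Psi_{\tau,i}=\operatorname{avg}_k\Psi(x_{\tau-1}+z^{(k)}_{\tau,i})$. Smoothness and (2) give the first inequality below. Convexity and (4) give the second, under either averaging rule:

$$
\mathbb E[\Psi_{\tau,i+1}\mid\text{past}]\le\Psi_{\tau,i}-\eta_\tau\omega_{\tau,i}+C\eta_\tau\delta_\tau/S_\tau,\qquad \Psi_{\tau+1,0}=\tfrac12\|x_\tau\|^2\le\Psi_{\tau,I_\tau}.\tag{5}
$$

Put $\psi_\tau=\frac12\mathbb E\|x_\tau\|^2$ and $q_\tau=s_\tau/S_\tau\le1$. By (4) and (5),

$$
\psi_\tau\le e^{-cq_\tau}\psi_{\tau-1}+Cq_\tau\delta_\tau.
$$

Since $\delta_{\tau-1}\le(1+\epsilon_\tau)\delta_\tau$ and $\epsilon_\tau=o(q_\tau)$, induction shows that $\psi_\tau/\delta_\tau$ is bounded. Then (5) gives $\mathbb E\Psi_{\tau,i}\le C\delta_\tau$, proving part 1.

Listed in chronological order, the $\Psi_{\tau,i}$ form a nonnegative supermartingale up to summable deterministic errors. They therefore converge almost surely, and the limit is zero by Fatou's lemma. This proves part 2.

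For part 3, the optimality condition of the server projection, tested at $0$, reads

$$
s_\tau\langle g^*,x_\tau\rangle+\tfrac12\|x_\tau-x_{\tau-1}\|^2\le\tfrac12\|x_{\tau-1}\|^2-\tfrac12\|x_\tau\|^2-\langle h_\tau,x_\tau\rangle.
$$

Since $\mathbb E\langle h'_\tau,x_{\tau-1}\rangle=0$, Young's inequality and part 1 give

$$
-\mathbb E\langle h_\tau,x_\tau\rangle\le\tfrac14\mathbb E\|x_\tau-x_{\tau-1}\|^2+Cs_\tau\delta_\tau.
$$

Also $\omega(x)\le\langle g^*,x\rangle+L\|x\|^2$. Together with (5) summed over the round, this yields

$$
\mathbb E\Big[\sum_{i<I_\tau}\omega_{\tau,i}+I_\tau\omega(x_\tau)+\frac{\|x_\tau-x_{\tau-1}\|^2}{4\eta_\tau}\Big]\le\frac{2(\psi_{\tau-1}-\psi_\tau)}{\eta_\tau}+CI_\tau\delta_\tau.
$$

Sum by parts, using $\eta_\tau^{-1}-\eta_{\tau-1}^{-1}\le\epsilon_\tau/\eta_\tau\le CI_\tau$, and apply (1). ∎

### A.4 The Weight of Each Sample

Fix $E$ and $T=T_E$. For $t=T_{\tau-1}+i$ with $0\le i<I_\tau$, let

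$$
Q_i=\mathrm{Id}+i\eta_\tau B,\qquad R_t=Q_{i+1}/\eta_\tau.
$$

Given a vector $e$, define backwards in time

$$
v_T=0,\qquad w_t=R_t^{-1}v_{t+1},\qquad v_t=e+v_{t+1}-Mw_t.\tag{6}
$$

These vectors are deterministic and linear in $e$, so we may write $w_t=W_te$. Put $a=M^{-1}e$ and $\Delta_t=w_t-a$.

**Lemma 4.** *Uniformly over $\|e\|\le1$, we have $\|v_0\|+\max_t\|w_t\|\le C$ and*

$$
c\,\chi_E\|Ba\|^2-o(1)\le\frac1T\sum_{t<T}\|\Delta_t\|^2\le C\chi_E\|Ba\|^2+o(1).
$$

*Proof.* Over any fixed number of initial rounds, (6) is a fixed affine map. We may therefore restrict attention to large $\tau$. In particular, we assume $\eta_\tau\|M\|\le1$, so that $R_t\succeq M$.

*Step 1: passing between rounds.* For $0\le i\le I$, put $p_i=\eta v_{T_{\tau-1}+i}-a$, and let $P_\tau=p_I$. Then

$$
p_i=p_{i+1}-\eta M\Delta_t,\qquad \Delta_t=Q_{i+1}^{-1}p_{i+1}-(\mathrm{Id}-Q_{i+1}^{-1})a.\tag{7}
$$

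Diagonalizing $B$ shows that $\|(\mathrm{Id}-Q_{i+1}^{-1})a\|\le C\bar s\|Ba\|$.

Write $\|\cdot\|_*=\|\cdot\|_{M^{-1}}$, $\rho=\|M^{-1}\|$ and $\bar b=\max_jb_j<1$. Since $\eta M\preceq Q_j\preceq(\rho+\bar bj\eta)M$, the operator norm of $\mathrm{Id}-\eta MQ_j^{-1}$ for $\|\cdot\|_*$ is at most $1-\eta/(\rho+\bar bj\eta)$. Let $\pi_i$ be the product of these factors over $1\le j\le i$. Then $\pi_I\le e^{-s/(\rho+s)}\le1-c\bar s$. The identity

$$
(\rho+\bar bi\eta)\pi_i-(\rho+\bar b(i+1)\eta)\pi_{i+1}=(1-\bar b)\eta\pi_i
$$

shows that $\eta\sum_{i<I}\pi_i\le\min\{s,\rho/(1-\bar b)\}\le C\bar s$. Unrolling (7) gives

$$
\|p_0\|_*\le(1-c\bar s)\|P_\tau\|_*+C\bar s^2\|Ba\|.
$$

Now $P_{\tau-1}=(1+\epsilon_\tau)p_0+\epsilon_\tau a$ and $\epsilon_\tau=o(\bar s_\tau)$. After adjusting constants,

$$
\|P_{\tau-1}\|_*\le(1-c\bar s_\tau)\|P_\tau\|_*+C\bar s_\tau\big(\bar s_\tau\|Ba\|+o(1)\big),
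$$

where $o(1)$ refers to $\tau\to\infty$. Since $P_E=-a$, all $P_\tau$ are bounded, and so is $v_0$. Square the last inequality using Jensen's inequality, divide by $\eta_\tau$, and sum using $\eta_\tau\le\eta_{\tau-1}$. As $1/\eta_E=o(T)$, we obtain

$$
\sum_{\tau\le E}\frac{\bar s_\tau}{\eta_\tau}\|P_\tau\|^2\le CT\chi_E\|Ba\|^2+o(T).\tag{8}
$$

*Step 2: inside a round.* Put $\tilde w_t=w_t-A^{-1}e=\Delta_t-A^{-1}Ba$. If $t-1$ and $t$ belong to the same round, then $R_t=R_{t-1}+B$, and (6) becomes

$$
R_{t-1}(\tilde w_t-\tilde w_{t-1})=A\tilde w_t.\tag{9}
$$

Since $R_{t-1}\succeq A$, the backward map $\mathrm{Id}-R_{t-1}^{-1}A$ is nonexpansive for $\|\cdot\|_A$. At the last step $t^*=T_\tau-1$, the vector $w_{t^*}=Q_I^{-1}(P_\tau+a)$ is bounded. Hence all $w_t$ are bounded.

Moreover, $AR_{t-1}^{-1}A\preceq A$ implies, for every $v$,

$$
\|(\mathrm{Id}-R_{t-1}^{-1}A)v\|_{R_{t-1}}^2\le\|v\|_{R_t}^2-\|v\|_M^2.\tag{10}
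$$

*Step 3: upper bound.* We claim that

$$
\sum_{t\in\text{round }\tau}\|\Delta_t\|^2\le C\frac{\bar s}{\eta}\|P_\tau\|^2+CI\bar s^2\|Ba\|^2.\tag{11}
$$

If $s\le1$, unrolling (7) gives $\|\Delta_t\|\le C(\|P_\tau\|+s\|Ba\|)$, which suffices. If $s>1$, telescope (10) and use $R_t\succeq M$ at the first step of the round. With (7) at $t^*$, this gives

$$
\sum_t\|\tilde w_t\|_M^2\le\|\tilde w_{t^*}\|_{R_{t^*}}^2\le C\|P_\tau\|^2/\eta+CI\|Ba\|^2,
$$

and (11) follows. Summing (11) and using (8) proves the upper bound.

*Step 4: lower bound.* In local indices, (9) reads

$$
Q_i(\Delta_i-\Delta_{i-1})=\eta(A\Delta_i-Ba),\qquad 1\le i<I.
$$

Multiply by $i(I-i)$ and sum by parts. The matrices $i(I-i)Q_i$ vanish at $i=0$ and $i=I$, and their increments have norm at most $CI(1+s)$. Therefore

$$
\eta\,\frac{I^3-I}{6}\,\|Ba\|\le CI(1+s)\sum_{i<I}\|\Delta_i\|.
$$

For $I\ge2$, the Cauchy–Schwarz inequality gives $\sum_i\|\Delta_i\|^2\ge cI\bar s^2\|Ba\|^2$. Rounds with $I=1$ contribute only $O(1/T)$ to $\chi_E$. ∎

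### A.5 Linear Representation of the Averaged Iterate

For $t=T_{\tau-1}+i$, let $\zeta_t=U^\top\operatorname{avg}_k\nabla f^{(k)}(0;\xi^{(k)}_{\tau,i})$. These vectors are bounded and i.i.d., with mean zero and covariance $\Sigma/K$.

**Lemma 5.** *$T\bar x_E=-U\sum_{t<T}W_t^\top\zeta_t+o_P(\sqrt T)$.*

*Proof.* In round $\tau$, let $\bar y_i=\operatorname{avg}_ky(x^{(k)}_{\tau,i})$, and let $\bar g_i$ be the client average of the stochastic gradients at step $i$.

Apply Lemma 2 to each local iterate, with $i\eta$ in place of $s$ and $h=-z^{(k)}_{\tau,i}-i\eta g^*$. We have $\mathbb E\|h\|^2\le CS_\tau^2\delta_\tau$. In case (a) this follows from Lemma 3(1), and in case (b) from $\|h\|\le2Gs_\tau\le2G\delta_\tau$. Averaging over clients gives, for $0\le i<I$,

$$
Q_i\bar y_i=y(x_{\tau-1})-\eta\sum_{j<i}U^\top\bar g_j+r_{\tau,i},\qquad \mathbb E\|r_{\tau,i}\|\le CS_\tau(\mathbb E\omega_{\tau,i}+\delta_\tau),\tag{12}
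$$

with $r_{\tau,0}=0$. For the server, $\mathbb E\|h_\tau\|^2\le Cs_\tau S_\tau\delta_\tau$, so Lemma 2 gives

$$
Q_Iy(x_\tau)=y(x_{\tau-1})-\eta\sum_{j<I}U^\top\bar g_j+\Gamma(h'_\tau)x_{\tau-1}+r_\tau,\tag{13}
$$

$$
\mathbb E\|r_\tau\|\le C\big(s_\tau\mathbb E\omega(x_\tau)+\mathbb E\|x_\tau-x_{\tau-1}\|^2+s_\tau S_\tau\delta_\tau\big).
$$

By Taylor's formula, Lemma 1(1) and (2),

$$
U^\top\bar g_i=A\bar y_i+\zeta_t+\zeta'_t+O(\omega_{\tau,i}+\delta_\tau).
$$

Here $\zeta'_t$ is the difference between the averaged tangential noise at the local iterates and at $0$. It is a martingale difference with $\mathbb E\|\zeta'_t\|^2\le C\delta_\tau$.

Define $y_t=\bar y_i-Q_i^{-1}r_{\tau,i}$, so that $y_{T_\tau}=y(x_\tau)$. Subtracting consecutive equations in (12) and (13) yields

$$
R_t(y_{t+1}-y_t)=-(My_t+\zeta_t+\varepsilon_t).\tag{14}
$$

The error $\varepsilon_t$ is the sum of three parts.

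- The first is $\zeta'_t$.
- The second is $-\Gamma(h'_\tau)x_{\tau-1}/\eta_\tau$, present only at the last step of round $\tau$. These terms are martingale differences across rounds, with second moments at most $CI_\tau\delta_\tau$.
- The third is $O(\omega_{\tau,i}+\delta_\tau+\|r_{\tau,i}\|)$, plus $-r_\tau/\eta_\tau$ at the last step.

The matrices $W_t$ are bounded and deterministic. By (1), the first two parts contribute terms of variance $o(T)$ to $\sum_tW_t^\top\varepsilon_t$. By Lemma 3(3) and (1), the third contributes expected norm at most $CS_EN_ET^{1-\beta}=o(\sqrt T)$. The same bounds and Lemma 1(1) give

$$
T\bar x_E=U\sum_{t<T}y_t+o_P(\sqrt T).
$$

Finally, (6) and (14) imply

$$
v_{t+1}^\top y_{t+1}=v_t^\top y_t-e^\top y_t-w_t^\top(\zeta_t+\varepsilon_t).
$$

Summing over $t$, with $v_T=0$ and $v_0$ bounded, completes the proof. ∎

### A.6 Proof of the Main Theorems

**Proof of Theorem 1.** Let $\hat\lambda_\tau$ be the mean of the $KI_\tau$ sample multipliers drawn in round $\tau$. These vectors are independent across rounds. Let $n_\tau=(-c_l(x_\tau))_{l\in\mathcal A}\ge0$ be the vector of slacks.

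Work on the almost sure event of Lemma 3(2). Eventually no constraint outside $\mathcal A$ is active. The mean stochastic gradient of round $\tau$ differs by $o(1)$ from the mean of the same sample gradients at $0$. Since $\|x_\tau-x_{\tau-1}\|\le Gs_\tau$, we also have $J^\top(x_{\tau-1}-x_\tau)=n_\tau-n_{\tau-1}+o(s_\tau)$. Applying (3) to the server projection gives

$$
\alpha=s_\tau\big(\hat\lambda_\tau+o(1)\big)+(J^\top J)^{-1}(n_\tau-n_{\tau-1}),\qquad \alpha\ge0,\qquad \alpha^\top n_\tau=0.\tag{15}
$$

*Part 1.* Apply Proposition 1 to each $\operatorname{avg}_kY_l^{(k)}$, whose smallest rate is $K\Lambda$. By the Borel–Cantelli lemma, every coordinate of $\hat\lambda_\tau$ eventually exceeds some $\varepsilon>0$. Taking the inner product of (15) with $n_\tau$ then gives

$$
\|n_\tau\|_{(J^\top J)^{-1}}\le\max\big\{0,\ \|n_{\tau-1}\|_{(J^\top J)^{-1}}-c\varepsilon s_\tau\big\}.
$$

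Since $\sum_\tau s_\tau=\infty$, the slack reaches zero and stays there.

*Part 2.* If the run identifies, then eventually $n_\tau=n_{\tau-1}=0$. By (15), $\liminf_\tau(\hat\lambda_\tau)_l\ge0$ for every $l$. For an index attaining the minimum in $\Lambda$, however, Proposition 1 and the second Borel–Cantelli lemma give $(\hat\lambda_\tau)_l\le-\varepsilon$ infinitely often, almost surely.

*Part 3.* If an average of feasible points satisfies $c_l=0$, convexity forces $c_l=0$ at each of them. Under identification, every client therefore eventually starts and ends each round with zero slack. Applying (15) to the last projection of client $k$ shows that the mean of its own $I_\tau$ sample multipliers has nonnegative lower limit.

For identically distributed clients, the argument of part 2 now applies with $I_\tau$ samples. If $\mathbb EY_l^{(k)}<0$, the probability that this mean has $l$th coordinate at most $\frac12\mathbb EY_l^{(k)}$ is bounded below uniformly in $I_\tau$. The second Borel–Cantelli lemma again rules out identification. ∎

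**Proof of Theorem 2.** Set

$$
Z_E=-\sqrt{K/T}\sum_{t<T}W_t^\top\zeta_t,\qquad V_E=\operatorname{Cov}(Z_E)=\frac1T\sum_{t<T}W_t^\top\Sigma W_t.
$$

Lemma 5 gives the representation of $\bar x_E$. Summing (6) gives $\sum_t\Delta_t=-M^{-1}v_0=O(1)$, so

$$
e^\top(V_E-V^*)e=\frac1T\sum_{t<T}\Delta_t^\top\Sigma\Delta_t+O(1/T).\tag{16}
$$

The matrix bounds follow from Lemma 4, since $\Sigma\succ0$ and $\|Ba\|^2=e^\top Fe$. In particular, $V_E$ is bounded and eventually uniformly positive definite. The summands of $Z_E$ are independent and of size $O(T^{-1/2})$, so Lindeberg's theorem gives the normal limit.

Efficiency is therefore equivalent to $V_E\to V^*$, which holds exactly when $\chi_EF\to0$. ∎

**Proof of Theorem 3.** Take $e=Mu_j$, so that $a=u_j$. If $b_j=0$, Lemma 4 gives $\sum_t\|\Delta_t\|^2=o(T)$. By (16), polarization and the Cauchy–Schwarz inequality, the formula holds for all entries involving $j$.

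Now let $b=b_j>0$ and $\varrho_j=(1-b)/b$. In a round of length $I$, define

$$
\varphi_{I-1}=1,\qquad \varphi_{i-1}=(1-\varrho_j/i)\varphi_i,\qquad w_i^\circ=-\frac{\varphi_i}{1-b}\,u_j.
$$

The factors with $i>\varrho_j$ lie in $(0,1)$, and there are boundedly many others. Hence $\varphi$ is bounded and has bounded total variation, uniformly in $I$. Also $\varphi_{\lfloor\theta I\rfloor}\to\theta^{\varrho_j}$ as $I\to\infty$, for $0<\theta<1$.

By construction, $iB(w^\circ_i-w^\circ_{i-1})=Aw_i^\circ$. Comparing with (9), the difference $\hat w_t=\tilde w_t-w_i^\circ$ satisfies

$$
\hat w_{t-1}=(\mathrm{Id}-R_{t-1}^{-1}A)\hat w_t+\eta^{-1}R_{t-1}^{-1}(w^\circ_i-w^\circ_{i-1}).
$$

The vectors $\hat w_t$ are bounded. Use (10) and the inequality $\|p+q\|^2\le\|p\|^2+2\langle p+q,q\rangle$ in the inner product defined by $R_{t-1}$. This gives

$$
\|\hat w_{t-1}\|^2_{R_{t-1}}\le\|\hat w_t\|_{R_t}^2-\|\hat w_t\|_M^2+C\eta^{-1}|\varphi_i-\varphi_{i-1}|.
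$$

Since $A^{-1}e=u_j/(1-b)$, at the last step we have $\hat w_{t^*}=w_{t^*}=Q_I^{-1}(P_\tau+a)$. Thus $\|\hat w_{t^*}\|_{R_{t^*}}^2\le C/\eta$, and telescoping gives $\frac1I\sum_t\|\hat w_t\|^2\le C/s_\tau\to0$.

We have shown that

$$
\Delta_t=\frac{b_j-\varphi_i}{1-b_j}\,u_j+\hat w_t,
$$

with $\hat w_t$ negligible in mean square. Since $s_\tau\to\infty$ forces $I_\tau\to\infty$, the polarized form of (16) gives, for $b_j,b_l>0$,

$$
u_j^\top M(V_E-V^*)Mu_l\ \to\ u_j^\top\Sigma u_l\int_0^1\frac{(b_j-\theta^{\varrho_j})(b_l-\theta^{\varrho_l})}{(1-b_j)(1-b_l)}\,d\theta=\frac{b_jb_l}{b_j+b_l-b_jb_l}\,u_j^\top\Sigma u_l.
$$

Adding $u_j^\top MV^*Mu_l=u_j^\top\Sigma u_l$ proves the theorem. ∎

**Proof of Corollary 1.** By Theorem 1, eventually $\mathcal A(x_E)=\mathcal A$. The set defining $\hat x_E$ then coincides near $0$ with a smooth manifold whose tangent space is the range of $U$. By Theorem 2, $\bar x_E$ is within $o_P(T^{-1/2})$ of this manifold. Hence $\sqrt{KT}\,\hat x_E=UZ_E+o_P(1)$, and with probability tending to one no other constraint is active at $\hat x_E$.

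On the manifold, $f$ equals the Lagrangian $f+\sum_l\lambda_lc_l$. Its gradient vanishes at $0$ and its tangential Hessian is $M$, so Taylor's formula gives the stated expansion. The limit laws and their means follow from Theorems 2 and 3, using $\|Z\|_M^2=\sum_j(u_j^\top MZ)^2$. ∎
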